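# The Physical Effects of Failing to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical network can be given tasks that it cannot perform. We determine what such training does to force-driven linear networks that follow continuous-time, small-nudge Equilibrium Propagation on a squared error. In a fully connected network, for almost every unlearnable set of tasks and from every stable initial state, (a) the error tends to the lowest value allowed to any stable network, (b) the *cube* of the Hessian obeys $H(t)^3/3t\to Z$, where $Z$ is the semidefinite certificate of that lowest error, and (c) modes in the range of $Z$ lock, stiffening as $t^{1/3}$, while all others settle at finite stiffness. Effects (a) and (b) hold for arbitrary tasks unless the network loses stability in finite time, which can happen with two tasks but not with one. For Gaussian tasks, when training time, task number and system size are sent to infinity in that order, half of the modes lock. In flow and spring networks with a positive lower bound on the weights and at least twice as many generic tasks as edges, the weights either converge or grow in norm exactly as $t^{1/3}$.

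## I. Introduction

Materials and circuits can acquire functions by adjusting their own interactions. Local rules such as Equilibrium Propagation [1] and Coupled Learning [2] do this without a processor, and have been realized in resistor networks [3]. Training leaves marks on the material. Stern, Liu and Balasubramanian [4] found that successful learning softens a few modes of the physical Hessian and aligns them with the task. Later work connected these modes to the curvature of the cost near a solution [5].

Training can also fail, since a network holds only so many tasks [6] and reciprocity rules out some responses [7]. Ref. [4] observed that a network trained beyond capacity stiffens while its responses remain low dimensional. It explained the stiffening by averaging one learning step over infinitely many tasks. That average does not say which modes keep stiffening for a given set of tasks, or whether they retain information about those tasks. If a successful network records its tasks in its soft modes, what does an unsuccessful one record?

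The convergence theory of physical learning has concentrated on success. Global convergence is known for a contrastive rule with a convex objective [8], for crossbar arrays [9], and, barring the loss of an edge, for circuits with one input and one output [9]. For general linear circuits, local convergence is known near nondegenerate solutions [10]. The voltage-driven circuits of Ref. [9] conserve the norm of their weights, so they cannot stiffen without bound. The force inputs of Ref. [4] break that conservation law.

Our approach draws on several ideas from optimization. Diverging iterates of convex methods can reveal certificates of infeasibility [11,12], and diverging logistic regression selects a distinguished direction [13]. Our cost, however, is not convex in the trained variables. For semialgebraic costs, work on Thom's gradient conjecture shows that gradient trajectories have a limiting direction [14–16]. These theorems do not identify the direction or show that the limiting cost is a global minimum. We borrow from Refs. [14,15] the comparison of a cost with its radial derivative along semialgebraic curves, and combine it with a Lyapunov function in similarity variables, in the manner of Ref. [17]. The exponent $1/3$ has a familiar origin: it arises whenever an error decays as the inverse of a single growing parameter [18].

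Here we show that a fully connected network that fails to learn generically builds the cube root of a proof that it had to fail. Section II defines the dynamics and this proof, a dual certificate. Section III derives the cube law and identifies the locked modes. Section IV treats random tasks, and Section V treats flow and spring networks.

## II. Networks that cannot learn their tasks

### A. Learning dynamics

We use the model of Ref. [4]. A stable network with $N$ physical degrees of freedom has a Hessian $H\succ0$, and responds to a force $F$ by the displacement $GF$, where $G=H^{-1}$ is the compliance. Task $r=1,\dots,n$ demands $A_r^TGF_r=B_r$.

On the space $\mathbb S$ of symmetric matrices, write $\langle X,Y\rangle=\operatorname{tr}XY$ and $|X|^2=\langle X,X\rangle$. Define

$$S_r=\tfrac12(F_rA_r^T+A_rF_r^T),\qquad \mathcal A(X)_r=\langle S_r,X\rangle .$$

The residuals, the cost, and the gradient of the cost with respect to $G$ are

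$$c=\mathcal A(G)-B,\qquad C=\frac{|c|^2}{2n},\qquad R=\frac1n\sum_r c_rS_r . \tag{1}$$

In the limit of small nudges and slow learning, Equilibrium Propagation is gradient flow of $C$ in the learning degrees of freedom [1]. We consider two kinds of network.

In a **fully connected network**, every entry of $H$ is trained. Since $dG=-G\,dH\,G$,

$$\dot H=GRG . \tag{2}$$

A trajectory starts from any $H(0)\succ0$. If it cannot be continued in the positive definite cone beyond a finite time, we say that the network *buckles*. Because $\int|\dot H|^2dt\le C(0)$, the Hessian then converges to a singular matrix at that time.

In an **edge network** of resistors or springs,

$$H=\sum_{i=1}^{N_w}w_i\Delta_i\Delta_i^T .$$

The nonzero incidence vectors $\Delta_i$ span $\mathbb R^N$, so the network is grounded or anchored. We keep the weights above a floor, $w_i\ge w_0>0$, by clipping the learning rule:

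$$\dot w_i=\begin{cases}\Delta_i^TGRG\Delta_i,& w_i>w_0,\\ \max(0,\Delta_i^TGRG\Delta_i),& w_i=w_0.\end{cases} \tag{3}$$

We write either dynamics as $\dot w=V(w)$, with $w=H$ in the first case. In both cases $\dot C=-|V|^2$ at almost every time.

### B. A certificate of failure

Let $C_*$ be the infimum of the cost over all $H\succ0$. We call the tasks *unlearnable* if $C_*>0$.

Project $B$ onto the closure of the convex cone $\{\mathcal A(G):G\succ0\}$, and write the projection as $B+c^*$. Then $C_*=|c^*|^2/2n$. The *certificate* is

$$Z=\frac1n\sum_r c_r^*S_r . \tag{4}$$

It depends only on the tasks. The optimality conditions for projection onto a cone are

$$Z\succeq0,\qquad c^*\cdot B=-|c^*|^2 .$$

Every stable network therefore has $\sum_rc_r^*A_r^TGF_r=n\langle Z,G\rangle\ge0$, while unlearnable tasks require the same sum to be negative. This is the usual Farkas proof of infeasibility. Expanding the square in Eq. (1) gives its quantitative form,

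$$C-C_*=\langle Z,G\rangle+\frac{|c-c^*|^2}{2n}. \tag{5}$$

The matrix $Z$ vanishes exactly when allowing indefinite $G$ would not lower the error. Thus $Z$ measures the part of the failure caused by the requirement of stability. If the $S_r$ are linearly independent, all unlearnable tasks have $Z\ne0$.

## III. Failed training imprints the certificate on the Hessian

A single degree of freedom suggests what to expect. If the tasks ask for a negative compliance, then $R\to Z>0$ and $H^2\dot H\to Z$, so $H^3\sim3Zt$. The same reasoning applies when all matrices commute, where Eq. (2) is a Hessian Riemannian gradient flow [19]. In general, however,

$$\frac{d}{dt}H^3=R+HRG+GRH . \tag{6}$$

The last two terms contain ratios of stiff to soft eigenvalues, and these ratios diverge. We therefore take a different route.

### A. Rescaled dynamics

Let $C_\infty=\lim_{t\to\infty}C(t)$, and rescale the weights, their velocity and the remaining error:

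$$K=t^{-1/3}w,\qquad D=t^{2/3}V(w),\qquad u=t^{1/3}(C-C_\infty). \tag{7}$$

**Lemma 1.** *Suppose that a trajectory of Eq. (2) or Eq. (3) exists for all time and has $|w|=O(t^{1/3})$. Then for some $\kappa\ge0$,*

$$|K|\to\kappa,\qquad u\to\frac{\kappa^2}{3},\qquad \int_1^\infty\Big|D-\frac K3\Big|^2\frac{dt}{t}<\infty . \tag{8}$$

The proof, in Appendix A, shows that $u+|K|^2/6$ is a Lyapunov function up to an integrable error. It requires neither that $G$ converge nor that it stay bounded.

### B. The cube law

Let $P=(3Z)^{1/3}$ be the positive semidefinite cube root.

**Theorem 1.** *For arbitrary tasks and any $H(0)\succ0$, a fully connected network either buckles or satisfies*

$$C(t)\to C_*,\qquad \frac{H(t)^3}{3t}\to Z,\qquad t^{1/3}\big(C(t)-C_*\big)\to\frac{|P|^2}{3}. \tag{9}$$

*Proof.* Suppose that the network does not buckle. Taking the trace of Eq. (6) gives $\frac{d}{dt}\operatorname{tr}H^3=3\operatorname{tr}R$. The right side is bounded because $C$ decreases. Since $H\succ0$, we get $|H|=O(t^{1/3})$, and Lemma 1 applies.

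Choose times $t_j\to\infty$ along which $D-K/3\to0$ and $K\to K_\infty\succeq0$. Equation (2) gives $R=H\dot HH$. Hence, along these times,

$$R=KDK\to\tfrac13K_\infty^3\succeq0,\qquad \langle R,G\rangle=t^{-1/3}\langle K,D\rangle\to0 . \tag{10}$$

The cost is convex as a function of $G$. Every fixed compliance $G'\succ0$ therefore has cost at least $C(t_j)+\langle R,G'-G\rangle$. By Eq. (10), this lower bound tends to $C_\infty+\frac13\langle K_\infty^3,G'\rangle\ge C_\infty$. Thus $C_\infty=C_*$.

Equation (5) now gives $c\to c^*$, so $R\to Z$. Comparing with Eq. (10), we find $K_\infty=P$ and $\kappa=|P|$. This proves the first and third limits.

To pass from the times $t_j$ to all times, expand $|K^{-1/2}P^{3/2}-K^{1/2}P^{1/2}|^2\ge0$:

$$\langle P^3,K^{-1}\rangle\ge2|P|^2-\langle P,K\rangle\qquad\text{for all }K\succ0 . \tag{11}$$

Equation (5) gives $u\ge\frac13\langle P^3,K^{-1}\rangle$. Therefore

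$$u+\frac{|K|^2}{6}\ \ge\ \frac{|P|^2}{2}+\frac{|K-P|^2}{6}.$$

By Lemma 1 the left side tends to $|P|^2/2$. Hence $K\to P$. ∎

The leading part of the Hessian thus forgets the initial state. If the $S_r$ are known and linearly independent, the limit of $H^3/3t$ determines every unavoidable residual $c_r^*$.

The network also stiffens as little as its error allows. For $P\ne0$, setting $K=|P|H/|H|$ in Eq. (11) and using Eq. (5) shows that *every* stable network obeys

$$(C-C_*)\,|H|\ge|P|^3/3 .$$

By Eq. (9), learning attains this bound as $t\to\infty$.

As an example, use $N^2$ tasks to prescribe all entries of a symmetric response matrix $Y$. Write $Y=Y_+-Y_-$ for its positive and negative parts. The cost is $|G-Y|^2/2N^2$, so $G$ stays bounded and the network cannot buckle. Theorem 1 gives

$$G\to Y_+,\qquad H^3/3t\to Y_-/N^2 .$$

The achievable part of the target is stored in the compliance, and the impossible part is stored in the stiffness.

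### C. Stability and locked modes

For typical unlearnable tasks, buckling is impossible and the spectrum splits cleanly in two.

**Theorem 2.** *For all $N$ and $n$, the following holds outside a Lebesgue-null set of task data $(F_r,A_r,B_r)_{r\le n}$. If the tasks are unlearnable, then no trajectory of Eq. (2) buckles, and every trajectory satisfies Eq. (9). Moreover, $G(t)$ converges to the unique minimizer $G_*$ of the cost over $G\succeq0$, and*

$$\operatorname{range}G_*=\ker Z . \tag{12}$$

The proof is in Appendix B. Each positive eigenvalue $z$ of $Z$ produces a *locked mode* with stiffness $\lambda\sim(3zt)^{1/3}$. The remaining eigenvalues of $H$ converge to the reciprocals of the positive eigenvalues of $G_*$. No mode grows at an intermediate rate.

The buckling alternative in Theorem 1 cannot simply be dropped.

**Proposition 1.** *A fully connected network trained on one task never buckles. There are two jointly learnable tasks, with $N=2$, for which a nonempty open set of initial Hessians buckles while the cost is at least $1/64$.*

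The proof is in Appendix C. In particular, a single learnable task is learned from every stable initial state.

## IV. Training on many random tasks

Ref. [4] describes a trained network by its effective conductance and effective dimension,

$$\bar g=|G|,\qquad D_{\rm eff}=\frac{(\operatorname{tr}G^2)^2}{3\operatorname{tr}G^4}.$$

An isotropic network has $D_{\rm eff}=N/3$.

Let $F_r$ and $A_r$ be independent standard Gaussian vectors. Let the $B_r$ be independent of them and identically distributed, independently across tasks, with a density and with $\mathbb E B_r^2=\beta^2<\infty$. For $n>\dim\mathbb S$, these tasks are almost surely unlearnable, so Theorem 2 applies. Let $W\in\mathbb S$ have density proportional to $e^{-|W|^2/2}$, the Gaussian orthogonal ensemble.

**Corollary 1.** *For fully connected networks, as $n\to\infty$ at fixed $N$,*

$$\frac{\sqrt n}{\beta}\,(G_*,Z)\to(W_+,W_-) \tag{13}$$

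*in distribution. The number of locked modes converges in distribution to the number of negative eigenvalues of $W$. If next $N\to\infty$, the fully trained network satisfies, in probability,*

$$\frac{\operatorname{rank}Z}{N}\to\frac12,\qquad \frac{D_{\rm eff}}{N}\to\frac1{12},\qquad \frac{\bar g\sqrt n}{\beta N}\to\frac12 . \tag{14}$$

*Proof.* We have $\mathbb E S_r=0$ and $\mathbb E\langle S_r,X\rangle^2=|X|^2$ for $X\in\mathbb S$. The law of large numbers shows that the operator $\Sigma_nX=n^{-1}\sum_r\langle S_r,X\rangle S_r$ tends to the identity. The central limit theorem shows that $W_n=(\beta\sqrt n)^{-1}\sum_rB_rS_r$ tends to $W$ in distribution.

The matrix $Y=\sqrt n\,G_*/\beta$ minimizes $\frac12\langle Y,\Sigma_nY\rangle-\langle W_n,Y\rangle$ over $Y\succeq0$, and $\sqrt n\,Z/\beta=\Sigma_nY-W_n$. This minimizer is continuous in $(\Sigma_n,W_n)$ when $\Sigma_n$ is positive definite. It equals $W_+$ at the limit, which proves Eq. (13).

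Rank is lower semicontinuous, and the two ranks sum to $N$ both before and in the limit. Hence the ranks converge too.

Finally, Wigner's semicircle law [20] shows that asymptotically half of the eigenvalues of $W$ are negative, with $\operatorname{tr}W_+^2\sim N^2/4$ and $\operatorname{tr}W_+^4\sim N^3/4$. These give Eq. (14). ∎

The order of limits matters. Averaging over infinitely many tasks *first*, as in Ref. [4], gives $R=G$ and $\dot H=H^{-3}$. Then $H^4=H(0)^4+4tI$, and the network becomes isotropic. With a large but finite set of tasks, about half of the modes eventually stop stiffening. For large $N$ the effective dimension ends near one quarter of its isotropic value. This gives a mechanism for responses that are both stiff and low dimensional beyond capacity.

## V. Flow and spring networks

Edge networks cannot realize every compliance, so the convexity used in Theorem 1 is unavailable. The growth law nevertheless survives.

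Define $J_i=w_iG\Delta_i$, so that $J_i\cdot F$ is the current or tension in edge $i$ under the force $F$. The local counterpart of $R$ is

$$z_i=J_i^TRJ_i=\frac1n\sum_rc_r\,(J_i\cdot F_r)(J_i\cdot A_r). \tag{15}$$

**Theorem 3.** *Fix an edge network and a floor $w_0>0$.*

*(a) For arbitrary tasks, every trajectory of Eq. (3) exists for all time. There is a $\kappa\ge0$, which may depend on the trajectory, such that*

$$\frac{|w|}{t^{1/3}}\to\kappa,\qquad t^{1/3}(C-C_\infty)\to\frac{\kappa^2}{3},$$

*and every edge obeys*

$$\int_1^\infty\Big(\frac{w_i^3}{3t}-\max(z_i,0)\Big)^2\frac{dt}{t}<\infty . \tag{16}$$

*(b) If $n\ge2N_w$, then outside a Lebesgue-null set of task data, every trajectory either converges to finite weights or has $\kappa>0$.*

The proof is in Appendix D. Both alternatives in (b) occur, already for a single edge: it converges if the least-squares compliance is positive and diverges if it is negative.

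When $\kappa>0$, the theorem gives a relation with no adjustable constant,

$$C(t)-C_\infty\sim\frac{|w(t)|^2}{3t}. \tag{17}$$

The benefit of all further training can therefore be estimated from the present weights and the elapsed time.

## VI. Discussion

The stiff end of the spectrum carries precise information about the tasks. In a fully connected network trained on generic unlearnable tasks, the finite modes implement the best stable approximation to the tasks. The diverging modes, once cubed, form the certificate that no stable network does better. One local rule thus solves a semidefinite least-squares problem and its dual, and stores the two answers in complementary subspaces.

These results concern noiseless, full-batch gradient flow with no upper bound on the weights. A real material would follow them only within its dynamic range. For edge networks we have not shown that $C_\infty$ is a global minimum, and Eq. (16) controls individual edges only in a logarithmic time average.

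Two questions about fully connected networks remain open. One is whether half of the modes still lock when $n$ is a fixed multiple of $N^2$ above capacity. The other is whether, for generic *learnable* tasks, buckling is confined to a null set of initial states. The example in Proposition 1 is not generic, since its two tasks share an input force.

## Appendix A: The rescaled Lyapunov function

We use the following standard facts about semialgebraic sets and functions [21,22].

1. One can choose a point semialgebraically from each member of a semialgebraic family of nonempty sets.
2. Near $\tau=0^+$, a semialgebraic function is either zero or given by a Puiseux series. In the second case $f\sim a\tau^{\gamma}$ and $\tau f_\tau/f\to\gamma$, where $f_\tau=df/d\tau$. In particular, $\tau f_\tau\to0$ if $f$ is bounded.
3. Semialgebraic maps do not raise dimension and are differentiable almost everywhere on open domains. A nonempty semialgebraic set $X$ has $\dim(\bar X\setminus X)<\dim X$.

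**A pointwise inequality.** Fix $M$ such that the trajectory obeys $|w|\le Mt^{1/3}$ for $t\ge1$. Consider all pairs $(w,\tau)$ such that $w$ is an allowed network, $\tau>0$, $\tau|w|\le M$ and $C(w)\ge C_\infty$. On this semialgebraic set, define

$$K=\tau w,\qquad D=V(w)/\tau^2,\qquad u=(C(w)-C_\infty)/\tau,$$

$$g=u-\langle K,D\rangle,\qquad Q=g-|D-K/3|^2 .$$

We claim that there are $\epsilon,\delta>0$ such that

$$Q\le\tau^\delta\qquad\text{whenever }\tau\le\epsilon\text{ and }C-C_\infty\le\epsilon . \tag{A1}$$

Take a semialgebraic curve $w(\tau)$ in this set, with $\tau\to0$. For small $\tau$ we have $dC/d\tau=-\langle V,w_\tau\rangle$. This also holds for Eq. (3), because each weight is eventually either constant at the floor or strictly above it. Substituting $w=K/\tau$ gives

$$u+\tau u_\tau=\langle D,K-\tau K_\tau\rangle . \tag{A2}$$

Since $K$ is bounded, $\tau K_\tau\to0$. We need two cases.

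(i) Suppose that $u$ is bounded. Then $\tau u_\tau\to0$, and Eq. (A2) gives $g=o(1+|D|)=o(1+|D-K/3|)$. Hence $\limsup Q\le0$.

(ii) Suppose that $u\to\infty$ and $C\to C_\infty$. Then $u\sim a\tau^{-\gamma}$ with $0<\gamma<1$, and Eq. (A2) gives $(1-\gamma+o(1))u=O(|D|)$. Hence $|D|\to\infty$ and $g=O(|D|)$, so $Q\to-\infty$.

It follows that for some $\epsilon>0$, the conditions $\tau\le\epsilon$, $C-C_\infty\le\epsilon$ and $Q>0$ together imply $u\le1/\epsilon$. Otherwise, choose a counterexample semialgebraically for each $\epsilon$ and reparametrize by $\tau$. The resulting curve contradicts (ii).

For this $\epsilon$, let $q(\tau)$ be the supremum of $\min(1,\max(Q,0))$ over the points with the given $\tau$ and with $C-C_\infty\le\epsilon$. Set $q=0$ if there are no such points. The function $q$ is semialgebraic, so it has a limit at $0^+$. If that limit were positive, we could choose a curve with $Q$ bounded below by a positive constant and $u\le1/\epsilon$, contradicting (i). Thus $q\to0$, and $q\le\tau^\delta$ for some $\delta>0$ and all small $\tau$. Decreasing $\epsilon$ proves Eq. (A1).

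**Proof of Lemma 1.** Along the trajectory set $\tau=t^{-1/3}$, and let a prime denote $d/ds$ with $s=\ln t$. At almost every time,

$$K'=D-K/3,\qquad u'=u/3-|D|^2 .$$

The nonnegative function $\Psi=u+|K|^2/6$ therefore obeys

$$\Psi'=-|K'|^2+g/3 . \tag{A3}$$

At late times Eq. (A1) gives $g\le|K'|^2+e^{-\delta s/3}$, so

$$\Psi'\le-\tfrac23|K'|^2+\tfrac13e^{-\delta s/3}.$$

Thus $\Psi$ converges to some $\Psi_\infty\ge0$, and $\int|K'|^2ds<\infty$. This is the integral bound in Eq. (8).

The positive part of $g$ is now integrable, and Eq. (A3) shows that $\int g\,ds$ converges. Hence $g$ is absolutely integrable.

Put $m=|K|^2/2$. Then $\langle K,D\rangle=m'+2m/3$ and $u=\Psi-m/3$, so

$$m'+m=\Psi-g .$$

Solving this linear equation gives $m\to\Psi_\infty$, and then $u\to2\Psi_\infty/3$. Take $\kappa^2=2\Psi_\infty$. ∎

## Appendix B: Generic unlearnable tasks

Generic nondegeneracy and strict complementarity are classical for semidefinite programs with unrestricted data [23]. Our matrices $S_r$ have rank at most two, so we give a separate argument.

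**Lemma 2.** *For almost every $(F_r,A_r)_{r\le n}$, the following holds. Suppose that $y\in\mathbb R^n$ is nonzero and $Y=\sum_ry_rS_r\succeq0$. Then the only $X\in\mathbb S$ with $YX=0$ and $\mathcal A(X)=0$ is $X=0$.*

*Proof.* We may assume that any $N$ or fewer of the $2n$ task vectors are linearly independent.

Fix a rank $j\ge1$, a subset $I$ of the tasks, and the vectors of the tasks in $I$. Let $\mathcal M$ be the manifold of rank-$j$ symmetric matrices that annihilate those vectors. Consider the map

$$\big(X,(F_r,A_r)_{r\notin I}\big)\mapsto(A_r^TXF_r)_{r\notin I},\qquad X\in\mathcal M,$$

on the open set where $(XF_r,XA_r)\ne0$ for every $r\notin I$. It is a submersion, as one sees by varying each pair $(F_r,A_r)$ separately.

By parametric transversality (Sard's theorem), almost every choice of the vectors outside $I$ has the following property. At every zero $X$ of the map in this open set, the functionals $\langle S_r,\cdot\rangle$ with $r\notin I$ are linearly independent on the tangent space $T_X\mathcal M$. By Fubini's theorem, we may assume this for all of the finitely many pairs $(I,j)$.

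Now suppose that $X\ne0$ satisfies $YX=0$ and $\mathcal A(X)=0$. Take $j=\operatorname{rank}X$ and $I=\{r:XF_r=XA_r=0\}$. Every tangent vector to $\mathcal M$ at $X$ has the form $UX+XU^T$ for some matrix $U$. It is therefore orthogonal to $Y$ and to each $S_r$ with $r\in I$. Linear independence forces $y_r=0$ for $r\notin I$.

The vectors of the tasks in $I$ lie in the proper subspace $\ker X$. There are thus fewer than $N$ of them, and they are linearly independent. The quadratic form

$$x^TYx=\sum_{r\in I}y_r(F_r\cdot x)(A_r\cdot x)$$

then takes both signs unless $y=0$. This is a contradiction. ∎

**Proof of Theorem 2.** Fix task vectors as in Lemma 2 and suppose $C_*>0$. We apply the lemma with $y=c^*/n$ and $Y=Z$.

If $X\succeq0$ and $\mathcal A(X)=0$, then $\langle Z,X\rangle=0$. Hence $ZX=0$, and so $X=0$. By compactness, $|\mathcal A(X)|\ge k|X|$ for all $X\succeq0$ and some $k>0$. Since the cost decreases, $G(t)$ stays bounded. Thus $H$ cannot become singular, and Theorem 1 applies.

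The same bound shows that the cost has a minimizer over $G\succeq0$. By Eq. (5), every minimizer has residual $c^*$ and satisfies $ZG=0$. Lemma 2 shows that the difference of two minimizers is zero. So the minimizer $G_*$ is unique, $G(t)\to G_*$, and $\operatorname{range}G_*\subseteq\ker Z$.

On the open set of unlearnable targets $B$, the map $B\mapsto G_*(B)$ is semialgebraic, so it is differentiable almost everywhere. Suppose that Eq. (12) fails at $B$. Then some unit vector $x$ lies in $\ker Z\cap\ker G_*$. Set $B_\eta=B+\eta\,\mathcal A(xx^T)$.

For small $\eta\ge0$, the matrix $G_*+\eta xx^T$ has residual $c^*$ for the targets $B_\eta$. Its cost gradient is $Z\succeq0$, to which it is orthogonal. By convexity it is the minimizer. Hence $x^TG_*(B_\eta)x$ equals $\eta$ for small $\eta\ge0$, but it is nonnegative for small $\eta<0$. So $G_*$ is not differentiable at $B$. Such targets form a null set, and Fubini's theorem completes the proof. ∎

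## Appendix C: Buckling

**One task.** Here $\dot H=c\,GSG$ and $\dot c=-c\,|GSG|^2$. Suppose that the network buckles at time $T$, with limit $H_T$. The residual never vanishes, since otherwise the trajectory would be constant.

For $x\in\ker S$,

$$\frac{d}{dt}|Hx|^2=2c\,x^TSGx=0 .$$

Hence $H_T$ is injective on $\ker S$.

As $t\to T$ we have $|G|\to\infty$, so every limit point $X$ of $G/|G|$ satisfies $H_TX=0$. Consequently $SX\ne0$, and $|SG|/|G|$ is bounded below near $T$. Since $H$ is bounded, it follows that $|GSG|\ge k|G|$ near $T$ for some $k>0$. Then

$$-\frac{d|c|}{dt}=|GSG|\,|\dot H|\ge k|G|\,|\dot H|\ge k\Big|\frac{d}{dt}\ln\det H\Big| .$$

Thus $\ln\det H$ remains bounded, a contradiction.

**Two tasks.** Take $N=2$, $F_1=F_2=A_1=(1,0)^T$, $A_2=(0,1)^T$ and $B=(1,1)^T$. Both tasks are solved by $G=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Write

$$H=\begin{pmatrix}p&-q\\-q&\ell\end{pmatrix},\qquad b=\frac q\ell,\qquad h=p-\frac{q^2}{\ell}.$$

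The response is $x=GF_1=(1,b)^T/h$, and $C=|x-B|^2/4$ depends only on $(h,b)$. Put

$$\mu=-\partial_hC=\tfrac12x_1\,x\cdot(x-B),\qquad \varrho=\sqrt{2q^2+\ell^2}.$$

In the coordinates $(p,q,\ell)$, the flow is $\dot p=-\partial_pC$, $2\dot q=-\partial_qC$, $\dot\ell=-\partial_\ell C$. The operator $q\partial_q+\ell\partial_\ell$ sends $b$ to $0$ and $h$ to $-b^2\ell$. Therefore

$$\dot p=\mu,\qquad \dot\varrho=-\frac{\mu b^2}{\sqrt{1+2b^2}} .$$

Start with $|x-B|<0.6$, $p<0.7$ and $\varrho<2\times10^{-4}$. This open set contains the points with $h=b=2/3$ and small $\ell$.

Since the cost decreases, $|x-B|<0.6$ throughout. This gives $b=x_2/x_1>1/4$ and $|\mu|<1$. For $t\le0.1$ we then have $p\le0.8$, so $x_1\ge1/p\ge5/4$ and $C\ge1/64$. Moreover,

$$x\cdot(x-B)\ge\tfrac5{16}-\tfrac14=\tfrac1{16}.$$

Hence $\mu\ge5/128$ and $\dot\varrho<-0.002$. Since $\varrho>0$ for every stable network, the trajectory must buckle before $t=0.1$. ∎

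## Appendix D: Edge networks

**Proof of Theorem 3(a).** The floor gives a uniform bound on $G$. So $\nabla_wC$ is bounded and Lipschitz on the closed convex set of allowed weights. The projected flow (3) therefore has a unique global Lipschitz solution, which satisfies the equation at almost every time [24].

We use a theorem of Stewart and Todd [25,26]: if a matrix $\Delta$ has full column rank, then $(\Delta^T\Lambda\Delta)^{-1}\Delta^T\Lambda$ is bounded uniformly over positive diagonal matrices $\Lambda$. For $\Lambda=\operatorname{diag}(w)$ and $\Delta$ with rows $\Delta_i^T$, its columns are the $J_i$. Hence the $z_i$ are bounded along the trajectory.

By Eq. (3), $w_i^2V_i$ equals $z_i$ or $\max(z_i,0)$. Thus $w_i^3=O(t)$, and Lemma 1 gives the two limits. Finally,

$$\Big|\frac{w_i^3}{3t}-\max(z_i,0)\Big|\le\Big|\frac{w_i^3}{3t}-w_i^2V_i\Big|=K_i^2\Big|D_i-\frac{K_i}3\Big| .$$

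Since $K$ is bounded, Eq. (16) follows from Eq. (8).

**Proof of Theorem 3(b).** We first show that a trajectory with a finite accumulation point $\bar w$ converges.

Łojasiewicz's inequality [27] states that an analytic function obeys $|\nabla f|\ge k|f-f(\bar w)|^\theta$ near $\bar w$, for some $k>0$ and $0<\theta<1$. Apply it to $C$ restricted to each of the finitely many faces of the allowed region through $\bar w$. This gives $|V|\ge k(C-C_\infty)^\theta$ along the trajectory near $\bar w$. There, as long as $C>C_\infty$,

$$-\frac{d}{dt}(C-C_\infty)^{1-\theta}\ge(1-\theta)k|\dot w| .$$

A sufficiently late and close visit to $\bar w$ therefore traps the trajectory, which then has finite length. If instead $C$ reaches $C_\infty$, the trajectory stops.

It remains to exclude $|w|\to\infty$ with $\kappa=0$. For a set $I$ of edges, let

$$\mathcal L_I=\operatorname{span}\{\Delta_i\Delta_i^T:i\in I\},$$

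and let $\mathcal M_I$ be the set of compliances of networks in which exactly the edges in $I$ lie above the floor. Their Hessians form a relatively open subset of an affine space parallel to $\mathcal L_I$. So $\mathcal M_I$ is a semialgebraic manifold with tangent spaces $T_G=G\mathcal L_IG$.

*Choice of task vectors.* Let $\mathcal T$ be the closure of the set of unit tangent vectors to all the $\mathcal M_I$. It is compact and semialgebraic, with $\dim\mathcal T\le2N_w-1<n$. For each $X\in\mathcal T$, the condition $\mathcal A(X)=0$ has codimension $n$ in the task vectors. Thus, for almost all task vectors, $\mathcal A$ has no zero on $\mathcal T$. Fix such vectors. For some $k>0$,

$$|\mathcal A(X)|\ge k|X|\qquad\text{on every }T_G . \tag{D1}$$

*Choice of targets.* By Eq. (D1), the semialgebraic set

$$\mathcal N_I=\{(G,y):G\in\mathcal M_I,\ y\perp\mathcal A(T_G)\}$$

has dimension $n$. It does not depend on $B$. The image of $\bar{\mathcal N}_I\setminus\mathcal N_I$ under $(G,y)\mapsto\mathcal A(G)-y$ has dimension less than $n$, so it is a null set. Take $B$ outside these finitely many null sets.

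*Contradiction.* Suppose that $|w|\to\infty$ and $\kappa=0$. Lemma 1 gives a sequence of times along which $K\to0$ and $D\to0$, so that

$$|w|^2|V|=|K|^2|D|\to0 .$$

Pass to a subsequence on which the set $I$ of edges above the floor is fixed, $G\to G_\infty$ and $c\to c_\infty$. The matrix $G_\infty$ is singular because $\operatorname{tr}H\to\infty$.

For $X\in T_G$, write $HXH=\sum_{i\in I}v_i\Delta_i\Delta_i^T$, choosing coefficients with $|v|=O(|w|^2|X|)$. Then

$$\frac1n\,c\cdot\mathcal A(X)=\langle R,X\rangle=\sum_{i\in I}v_iV_i=o(|X|),$$

uniformly in $X$. By Eq. (D1), the component of $c$ in $\mathcal A(T_G)$ tends to zero. Hence $(G_\infty,c_\infty)\in\bar{\mathcal N}_I$. This point is not in $\mathcal N_I$, since $G_\infty$ is singular. But $B=\mathcal A(G_\infty)-c_\infty$, which contradicts the choice of $B$. ∎
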